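# A short proof of the semilocal convergence of the Newton-HSS method

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo and Duff (*Numer. Linear Algebra Appl.* 2011; **18**:299–315) gave a Kantorovich-type theorem for the Newton-HSS method. Their statement involves two radii, $r_1$ and $r_2$. Their proof needs $r_2$ to be real and the hypotheses on the Jacobian to hold on the ball of radius $r_2$. With the same two requirements, we prove the theorem by one short induction, in which a quadratic polynomial is evaluated at the length of the path traced by the iterates. We use no majorizing sequence and no perturbation bound for the HSS iteration matrix, and the inner iteration only has to pass its residual test. An example shows that the printed statement is false when the hypotheses hold only on a smaller ball of radius $r_1$.

KEY WORDS: nonlinear systems; Newton-HSS method; inexact Newton methods; Kantorovich theorem; semilocal convergence

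## 1. INTRODUCTION

We are concerned with the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathscr D\subset\mathbb C^n\to\mathbb C^n$ is continuously differentiable and $F'(x)$ is positive definite, meaning that its Hermitian part is positive definite. An inexact Newton method [1] for (1) solves each Newton equation only up to a prescribed relative residual. When the inner solver is the Hermitian/skew-Hermitian splitting (HSS) iteration of Bai *et al.* [2], the result is the Newton-HSS method of Bai and Guo [3].

The main result of Guo and Duff [4, Theorem 3.2] is a semilocal convergence theorem for this method. Its proof has three parts: a perturbation analysis of the HSS iteration matrix on a ball of radius $r_1$, the convergence of a scalar sequence to a number $r_2$, and an induction showing that this sequence majorizes the iterates.

The statement needs two clarifications, both of which are implicit in that proof. First, $r_2$ must be real. Argyros *et al.* [5, 6] corrected the convergence criterion, observing that the printed one allows the discriminant defining $r_2$ to be negative. Second, the hypotheses are printed for the radius $\min(r_1,r_2)$ but are used up to the radius $r_2$. We show that the conclusion can be false when $r_1<r_2$.

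The closest earlier analysis is that of Ferreira and Svaiter. They simplified the proof of Kantorovich's theorem by keeping the residual below a majorant function [7], and they extended this idea to inexact Newton methods by means of a two-parameter family of regions and an auxiliary iteration in the plane [8]. We borrow their idea of bounding the residual, and the criterion in our Theorem 3.2 is also theirs. Our contribution is the proof. We evaluate the majorant at the sum of the *actual* step lengths. One inequality then both keeps the next iterate in the ball and bounds its residual, so there is no auxiliary iteration to analyse.

Section 2 recalls the HSS iteration, and Section 3 proves the theorem of Guo and Duff. Section 4, which that proof does not use, examines what happens when the hypotheses hold only up to the radius $r_1$.

## 2. PRELIMINARIES

We use the Euclidean vector norm and the matrix norm that it induces. The open ball with centre $x$ and radius $r$ is written $\mathscr B(x,r)$.

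Let $A$ be positive definite, and put $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. The following iteration solves $Au=v$.

**Algorithm HSS** [2]

1. Choose $\alpha>0$ and $u_0$.
2. For $\ell=0,1,\ldots$, solve

$$(\alpha I+H)u_{\ell+1/2}=(\alpha I-S)u_\ell+v,\qquad (\alpha I+S)u_{\ell+1}=(\alpha I-H)u_{\ell+1/2}+v.$$

This iteration always converges, by the following argument from [2]. The errors $e_\ell=u_\ell-A^{-1}v$ satisfy $e_{\ell+1}=Te_\ell$, where

$$T=(\alpha I+S)^{-1}(\alpha I+H)^{-1}(\alpha I-H)(\alpha I-S). \tag{2}$$

The eigenvalues of $H$ are positive, so $\sigma=\|(\alpha I+H)^{-1}(\alpha I-H)\|<1$. Since $\|(\alpha I\pm S)e\|^2=\alpha^2\|e\|^2+\|Se\|^2$, we get $\|(\alpha I+S)e_{\ell+1}\|\le\sigma\|(\alpha I+S)e_\ell\|$. Hence $e_\ell\to0$.

## 3. SEMILOCAL CONVERGENCE OF THE NEWTON-HSS METHOD

We state the method without an outer stopping test, so that it produces an infinite sequence.

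**Algorithm NHSS** [3, 4]

1. Choose $x_0$, $\alpha>0$ and forcing terms $0<\eta_k\le\eta<1$.
2. For $k=0,1,\ldots$ do:

   2.1. If $F(x_k)=0$, put $d_k=0$. Otherwise apply Algorithm HSS to $F'(x_k)d=-F(x_k)$, starting from zero, for any number $\ell_k$ of steps whose result $d_k$ satisfies
   $$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|. \tag{3}$$

   2.2. Put $x_{k+1}=x_k+d_k$.

The algorithm in [4] imposes (3) with strict inequality, so all of its runs are included. If $F'(x_k)$ is positive definite, Section 2 shows that (3) holds for every sufficiently large $\ell_k$. Thus the method is well defined as long as the iterates stay where $F'$ is positive definite.

The hypotheses on $F$ are those of [4].

**Assumption 3.1**

The map $F$ is continuously differentiable, with positive-definite Jacobian, on an open set $\mathscr N_0$ containing $\mathscr B(x_0,r)$. With $H(x)$ and $S(x)$ denoting the Hermitian and skew-Hermitian parts of $F'(x)$, the following hold.

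(A1) For some positive $\beta$, $\gamma$ and $\delta$,
$$\max\{\|H(x_0)\|,\|S(x_0)\|\}\le\beta,\qquad \|F'(x_0)^{-1}\|\le\gamma,\qquad \|F(x_0)\|\le\delta.$$

(A2) On $\mathscr B(x_0,r)$, the maps $H$ and $S$ are Lipschitz continuous with constants $L_h$ and $L_s$.

Put $L=L_h+L_s$. We take $L>0$, as the formulas for the radii in [4] require.

**Lemma 3.1**

Under Assumption 3.1, for $x,y\in\mathscr B(x_0,r)$ and $v\in\mathbb C^n$,

$$\|v\|\le\gamma\|F'(x)v\|+\gamma L\|x-x_0\|\,\|v\|, \tag{4}$$

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12L\|y-x\|^2. \tag{5}$$

*Proof*

The Jacobian $F'=H+S$ has Lipschitz constant $L$. Hence (4) follows from $\|v\|\le\gamma\|F'(x_0)v\|$. The vector in (5) equals $\int_0^1[F'(x+t(y-x))-F'(x)](y-x)\,dt$, which gives (5). □

The next theorem contains the whole convergence argument.

**Theorem 3.2**

Let Assumption 3.1 hold, and suppose that the polynomial

$$p(t)=\tfrac12\gamma Lt^2-\kappa t+\gamma\delta,\qquad \kappa=\frac{1-\eta}{1+\eta},$$

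has a zero $t_*\in(0,r)$. Then Algorithm NHSS is well defined, and its iterates remain in $\mathscr B(x_0,t_*)$ and converge to a zero of $F$.

*Proof*

Write $f_k=\gamma\|F(x_k)\|$, $s_k=\|d_k\|$ and $t_k=s_0+\cdots+s_{k-1}$, so that $\|x_k-x_0\|\le t_k$. We show by induction that

$$t_k<t_*\qquad\text{and}\qquad f_k\le p(t_k). \tag{6}$$

This holds for $k=0$, since $t_0=0$. Suppose that it holds for $k$. Then $x_k\in\mathscr B(x_0,r)$, so $d_k$ exists, and (3) and (4) give

$$s_k\le(1+\eta)f_k+\gamma Lt_ks_k.$$

Multiplying by $\kappa$ and using $\kappa\le1$, we see that

$$(\kappa-\gamma Lt_k)s\le(1-\eta)f_k$$

for $s=s_k$. This also holds for $s=0$, and hence for all $s\in[0,s_k]$. For these $s$,

$$p(t_k+s)=p(t_k)-(\kappa-\gamma Lt_k)s+\tfrac12\gamma Ls^2\ \ge\ \eta f_k+\tfrac12\gamma Ls^2. \tag{7}$$

In particular, $p$ has no zero in $(t_k,t_{k+1}]$, so $t_{k+1}<t_*$. Therefore $x_{k+1}\in\mathscr B(x_0,r)$, and (3), (5) and (7) yield

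$$f_{k+1}\le\eta f_k+\tfrac12\gamma Ls_k^2\le p(t_{k+1}).$$

This proves (6).

It follows that $\sum_k\|d_k\|\le t_*<r$, so $x_k$ converges to some $x_*\in\mathscr B(x_0,r)$ and $d_k\to0$. Letting $k\to\infty$ in (3) gives $\|F(x_*)\|\le\eta\|F(x_*)\|$. Hence $F(x_*)=0$. □

We now turn to the constants of Guo and Duff. Their criterion is

$$\delta\gamma^2L\le\frac{1-\eta}{2(1+\eta^2)}, \tag{8}$$

and their radii are

$$r_1=\frac{\alpha+\beta}{L}\left(\sqrt{1+\frac{2\alpha\tau\theta}{\gamma(2+\tau\theta)(\alpha+\beta)^2}}-1\right),\qquad r_2=\frac{b-\sqrt{b^2-2ac}}{a}, \tag{9}$$

where

$$a=\frac{\gamma L(1+\eta)}{1+2\gamma^2\delta L\eta},\qquad b=1-\eta,\qquad c=2\gamma\delta.$$

Here $\theta$ is the norm of the matrix (2) for $A=F'(x_0)$. They require

$$\theta<1,\qquad 0<\tau<\frac{1-\theta}{\theta},\qquad \liminf_{k\to\infty}\ell_k>\left\lfloor\frac{\ln\eta}{\ln((\tau+1)\theta)}\right\rfloor, \tag{10}$$

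and set $r=\min(r_1,r_2)$. Their proof applies estimates valid in $\mathscr B(x_0,r)$ to iterates known only to lie in $\mathscr B(x_0,r_2)$, so it treats the case $r=r_2$. We obtain this case without (10) and without any condition on $r_1$.

**Theorem 3.3** (the theorem of Guo and Duff)

Suppose that (8) holds, that $r_2$ is real, and that Assumption 3.1 holds with some $r\ge r_2$. Then Algorithm NHSS is well defined, and its iterates remain in $\mathscr B(x_0,r_2)$ and converge to a zero of $F$.

*Proof*

By (8), $2\gamma^2\delta L\le1$, so $a\ge\gamma L$. Hence $0<\gamma Lr_2\le ar_2\le b$. Substituting $br_2=2\gamma\delta+\frac12ar_2^2$ and $(1+\eta)\gamma L=a(1+2\gamma^2\delta L\eta)$, we find

$$(1+\eta)p(r_2)=\gamma\delta\,\bigl[\eta(\gamma Lr_2)(ar_2)-b\bigr]\le\gamma\delta(\eta b^2-b)<0.$$

Since $p(0)>0$, the polynomial $p$ has a zero in $(0,r_2)$, and Theorem 3.2 applies. □

*Note*: The radius $r_2$ is real exactly when

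$$\delta\gamma^2L\le\frac{(1-\eta)^2}{2(2+\eta+2\eta^2-\eta^3)}, \tag{11}$$

and (11) implies (8). The polynomial $p$ has a positive zero under the weaker condition

$$\delta\gamma^2L\le\frac{(1-\eta)^2}{2(1+\eta)^2}. \tag{12}$$

As $\eta\to0$, the bound in (11) tends to $\frac14$, whereas that in (12) tends to Kantorovich's constant $\frac12$.

Condition (12) is the tolerance obtained by Ferreira and Svaiter [8, Theorem 2.1] for a quadratic majorant, and a function of the form $p$ occurs in the proof of their Lemma 4.2. They multiply residuals by $F'(x_0)^{-1}$, but their test takes the form (3) if the domain is given the norm $\|F'(x_0)\,\cdot\,\|$. Inequality (7) replaces their auxiliary iteration and invariant regions [8, Section 4]. No result of [4] or [8] has been used above.

## 4. THE BALL OF RADIUS $r_1$

Two cases of the printed statement lie outside Theorem 3.3. Either $r_1<r_2$, or $r_2$ is not real and only $r_1$ is available as a radius. The conclusion can fail in both.

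Put $m=\tau\theta$. Applying $\sqrt{1+z}-1\le z/2$ to (9) gives

$$\gamma Lr_1\le\frac{\alpha}{\alpha+\beta}\cdot\frac{m}{2+m}. \tag{13}$$

**Example 4.1**

Let $n=1$, $F(x)=\exp(x-x^2/2)$, $x_0=0$ and $\mathscr N_0=\mathscr B(0,\frac1{100})$. Then $F(0)=F'(0)=1$, and on $\mathscr N_0$

$$|F''(x)|=|x(x-2)F(x)|<\tfrac1{40}.$$

Thus $\operatorname{Re}F'>0$ there, and Assumption 3.1 holds for every $r\le\frac1{100}$, with $\beta=\gamma=\delta=1$ and $L_h=L_s=\frac1{40}$.

Take $\alpha=2$, so that $\theta=\frac13$. Take also $\eta_k=\eta=\frac14$, $\tau=\frac1{300}$, and each $\ell_k\ge2$ large enough for (3). Every step can be carried out: if $x_k$ is real and nonpositive, then $F(x_k)$ and $F'(x_k)$ are positive, and $d_k=-(1-T^{\ell_k})F(x_k)/F'(x_k)<0$ because the corresponding $T$ lies in $(-1,1)$.

Conditions (8) and (10) hold. Moreover, $b^2-2ac=\frac9{16}-\frac{10}{41}>0$ and $r_2\ge c/b>1$, while (13) gives $r_1\le\frac1{135}$. All the printed hypotheses are therefore satisfied with $r=\min(r_1,r_2)=r_1$. However, $F$ has no zero in $\mathbb C$.

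If we take $L_h=L_s=\frac1{10}$ instead, then (8), (10) and Assumption 3.1 with $r=r_1$ still hold, and $r_2$ is not real.

In this example the iterates leave the ball on which the hypotheses are made. The next result shows that this is the only way to fail, provided that the closed ball lies in $\mathscr N_0$. Its proof is a residual contraction of the familiar Newton–Mysovskii type [9].

**Theorem 4.2**

Suppose that (8) and the first two conditions in (10) hold. Let Assumption 3.1 hold with $0<r\le r_1$ and $\overline{\mathscr B(x_0,r)}\subset\mathscr N_0$. Then, whether or not $r_2$ is real, the iterates of Algorithm NHSS either leave $\mathscr B(x_0,r)$ or converge to a zero of $F$.

*Proof*

For $A=F'(x_0)$, formula (2) gives $I-T=2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}A$. Hence $m<1-\theta\le\|I-T\|\le4\beta/\alpha$. Since also $0<m<1$, inequality (13) gives

$$\gamma Lr\le\frac{4m}{(4+m)(2+m)}=\frac4{m+6+8/m}<\frac4{15}.$$

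Suppose that the iterates stay in $\mathscr B(x_0,r)$, and define $f_k$ and $s_k$ as before. By (3), (4) and (5),

$$s_k\le\tfrac{15}{11}(1+\eta)f_k,\qquad f_{k+1}\le\Bigl(\eta+\tfrac{225}{242}(1+\eta)^2\gamma Lf_k\Bigr)f_k.$$

If $f_k\le\gamma\delta$, then (8) and $(1+\eta)^2\le2(1+\eta^2)$ imply $(1+\eta)^2\gamma Lf_k\le1-\eta$. By induction, $f_k\le q^k\gamma\delta$, where $q=\eta+\frac{225}{242}(1-\eta)<1$. Thus $\sum_ks_k$ is finite, and the iterates converge to a zero of $F$ in $\overline{\mathscr B(x_0,r)}$. □

## 5. CONCLUSIONS

When $r_2$ is real and the hypotheses hold on the ball of that radius, the theorem of Guo and Duff follows from the residual test and the single inequality (7). The HSS splitting is needed only to ensure that the test can be passed. When the hypotheses hold only up to the radius $r_1$, a solution need not exist, although (8) still gives convergence of iterates that stay in that ball, under the conditions of Theorem 4.2. We have not settled the separate question of whether (8) alone suffices when (12) fails and the hypotheses are imposed on a larger ball.
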